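# When Is Subspace Alignment Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask which map best recovers the shift between two domains when only a bound on the size of that shift is known. We solve this minimax problem exactly. For Gaussian domains, or when only the covariances are known, the solution for all sufficiently large shifts is the subspace alignment (SA) map of Fernando et al., multiplied by a scalar. For arbitrary domains, we characterize this regime by a convex order. We then show that the assumptions behind later methods change little. Knowing that the shift is linear saves at most a constant in a risk of order $d$, the subspace dimension. Knowing that it is an optimal transport map saves nothing, to leading order, until the sample size is exponential in $d$. For Gaussian populations of any size $N\ge d$ matched by optimal transport, we determine the minimax risk to leading order and the size at which SA stops being optimal.

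## 1 Introduction

A classifier trained on images from one camera is often applied to images from another. Unsupervised *domain adaptation* (DA) tries to undo such a change without seeing any object through both cameras. The two distributions can be observed, but many different shifts carry one to the other.

Fernando, Habrard, Sebban and Tuytelaars [1] represent the domains by their $d$ leading principal directions $X_S$ and $X_T$. They align them with the matrix $M=X_S'X_T$, which minimizes $\|X_SM-X_T\|_F$. This map contracts each principal vector by the cosine of its principal angle, so the aligned source generally has the wrong covariance. Later methods correct the variances [2], match the covariances [3], or match the whole distributions by *optimal transport* (OT) [4].

In this paper, we ask whether the contraction is a defect at all. The matrix $M$ is optimal for aligning bases. Is it ever optimal, among all algorithms, for recovering the shift?

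The answer is yes. We assume only that the mean squared displacement of an object is bounded. As this bound grows, the minimax map for Gaussian domains moves from the OT map to a multiple of SA. It reaches SA at an explicit threshold and stays there.

One might expect this conclusion to fail once the true shift is known to be an OT map, since the two distributions then determine it. Our main results show that it survives. Consider $N$ objects whose features are Gaussian in each domain and whose true correspondence is the cheapest one. The OT assumption then has the same effect on the minimax risk as one explicit bound on the displacement. As a consequence, SA stays minimax for large shifts until $\log N$ reaches a threshold $R^*$. For equal eigenvalues and principal angles $\theta_1\le\dots\le\theta_d$,
$$R^*\ \ge\ \frac12\sum_i\frac{\cos^2\theta_i}{\cos^2\theta_1}.$$
We also prove that SA is minimax to leading order under ordinary i.i.d. sampling with exponentially many examples. This holds for smooth bi-Lipschitz OT maps, and for OT maps from a known Gaussian source.

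Section 2 discusses earlier work. Section 3 contains the results and their proofs. Section 4 compares methods on an exactly solvable example, and section 5 concludes.

## 2 Related work

The consistency theorem of [1] shows that the empirical alignment converges to its population version. It does not say whether that version is a good map. The same question arises for subspace distribution alignment [2] and CORAL [3].

The strongest recovery guarantees that we know concern OT. Courty et al. [4] and Flamary et al. [5] recover a shift that is both linear and optimal, the latter at rate $n^{-1/2}$. Hütter and Rigollet [6] obtain minimax rates for smooth OT maps in fixed dimension. These rates exhibit the curse of dimensionality. Their constants depend on the dimension, so they do not identify the best method while $n$ is below exponential size.

Our population solution is related to projections in the convex order. These were studied by Gozlan and Juillet [7] and computed for Gaussians by Alfonsi and Jourdain [8]. Solving a minimax prediction problem through a least favourable distribution is classical; see for instance [9].

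Our finite-sample tools come from coding theory. The function $\sigma$ below is an information-constrained OT value [10]. The idea that it governs the matching of $N$ points is not ours. Lemma 1 is a covering argument in the spirit of source coding with a prescribed output law [11], written for arbitrarily dependent samples. Lemma 2 is a mismatched decoding argument [12], close to work on planted Gaussian matchings [13, 14]. Theorem 5 uses a standard sample compression argument, and Theorem 6 uses random quantizers as in [15].

In contrast to these works, we determine the minimax risk of recovering a shift, with its leading constant, and we identify the map that attains it. To our knowledge, no earlier result shows that SA is optimal among all DA algorithms.

## 3 DA as a minimax problem

Section 3.1 states the problem, and section 3.2 solves it for general and for linear shifts. Sections 3.3 and 3.4 treat OT shifts. Section 3.5 interprets the threshold in terms of mutual information.

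Vectors are columns and $'$ denotes transposition. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $C,c$ may change from line to line and are absolute unless stated otherwise.

### 3.1 Shifts between subspaces

Let $X_S,X_T\in\mathbb R^{D\times d}$ have orthonormal columns, with $d\ge2$ and $M=X_S'X_T\ne0$. An object has coordinates $x\in\mathbb R^d$ in the source subspace and $y\in\mathbb R^d$ in the target subspace. Their laws $\mu,\nu$ are centred, with positive definite covariances $A,B$. We choose units so that $A,B\preceq I$.

In these coordinates, SA is the map $x\mapsto M'x$, and the similarity of [1] is $\mathrm{Sim}(x,y)=x'My$. A *shift* is a joint law $\pi$ of $(x,y)$. We have
$$E|X_Sx-X_Ty|^2=\operatorname{tr}A+\operatorname{tr}B-2E\,\mathrm{Sim}(x,y).\tag{1}$$
A bound on the displacement is therefore a constraint $E\,\mathrm{Sim}\ge s$. Smaller values of $s$ allow larger shifts.

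The risk of a rule $f$ is $\mathrm{err}(f,\pi)=E_\pi|f(x)-y|^2$. This is also the squared error on a linear score $u'y$, averaged over $u\sim N(0,I)$. With $q=\operatorname{tr}(M'AM)$, a multiple of SA has risk
$$\mathrm{err}(\lambda M',\pi)=\operatorname{tr}B-2\lambda E_\pi\mathrm{Sim}+\lambda^2q.\tag{2}$$
A positive factor $\lambda$ does not change the ranking of neighbours by similarity.

All algorithms may use $A,B,M$ and $s$.

### 3.2 The minimax alignment

Let $\Pi_s$ be the set of couplings of $\mu$ and $\nu$ with $E\,\mathrm{Sim}\ge s$. We let the rule depend on $\mu$ and $\nu$, so independent unpaired samples carry no further information.

Write $u\preceq_{cx}y$ if $E\phi(u)\le E\phi(y)$ for every convex $\phi$. By Strassen's theorem [16], this holds for integrable vectors if and only if they can be coupled with $E[y\mid u]=u$.

**Theorem 1.** *Let $s>0$ and $\Pi_s\ne\emptyset$. Among the conditional means $m_\pi(x)=E_\pi[y\mid x]$ with $\pi\in\Pi_s$, there is a unique one, $f_s$, of least $L^2(\mu)$ norm. It is the unique minimax rule over $\Pi_s$. It is a multiple of SA if and only if*
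$$(s/q)\,M'x\ \preceq_{cx}\ y,$$
*and then $f_s(x)=(s/q)M'x$.*

*Proof.* We work in $L^2(\mu)$, where $E_\pi\mathrm{Sim}=\langle m_\pi,M'x\rangle$. The set $\{m_\pi:\pi\in\Pi_s\}$ is convex. It is also closed. Indeed, the couplings form a weakly compact set, on which $\pi\mapsto\int g(x)'y\,d\pi$ is continuous for bounded continuous $g$. An $L^2$ limit of conditional means is thus a conditional mean, and the constraint passes to the limit.

Hence $f_s$ exists, is unique, and satisfies $\langle f_s,m_\pi\rangle\ge\|f_s\|_2^2$ on $\Pi_s$. Now
$$\mathrm{err}(f,\pi)=\operatorname{tr}B-2\langle f,m_\pi\rangle+\|f\|_2^2 .$$
So $f_s$ has risk at most $\operatorname{tr}B-\|f_s\|_2^2$ on $\Pi_s$. At a coupling with $m_\pi=f_s$, any rule $f$ exceeds this value by $\|f-f_s\|_2^2$. This proves minimaxity and uniqueness.

Mixing with the independent coupling shrinks $m_\pi$, so $\langle f_s,M'x\rangle=s$. If $f_s$ is a multiple of SA, the factor must be $s/q$, and Jensen's inequality gives the convex order. Conversely, under the convex order, Strassen's theorem makes $(s/q)M'x$ a conditional mean. It has the least norm in the whole half-space $\{m:\langle m,M'x\rangle\ge s\}$, so it equals $f_s$. ∎

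From now on, $\mu=N(0,A)$ and $\nu=N(0,B)$. We also consider the distribution-free class
$$\mathcal C(s)=\{\pi:\ Exx'\preceq A,\ \ Eyy'\preceq B,\ \ E\,\mathrm{Sim}\ge s\}.$$
Let $k_1,\dots,k_d\le1$ be the singular values of $K=A^{1/2}MB^{1/2}$, and put
$$s_{\max}=\sum_ik_i,\qquad s^*=\frac{q}{\|A^{1/2}MB^{-1/2}\|}.$$
We equip matrices with the inner product $\langle L_1,L_2\rangle_A=\operatorname{tr}(L_1AL_2')$ and define
$$L_s=\arg\min\{\|L\|_A^2:\ LAL'\preceq B,\ \langle L,M'\rangle_A\ge s\},\qquad V(s)=\operatorname{tr}B-\|L_s\|_A^2.\tag{3}$$

With $L=B^{1/2}ZA^{-1/2}$, the constraints become $\|Z\|\le1$ and $\operatorname{tr}(ZK)\ge s$. So this convex program is feasible exactly for $s\le s_{\max}$. On that range $V$ is concave and non-increasing, with values in $[0,d]$. It is therefore $(1/\epsilon)$-Lipschitz on $(-\infty,s_{\max}-\epsilon d]$. We set $V(s)=0$ for $s>s_{\max}$.

Finally, let $\pi_s$ be the Gaussian coupling
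$$y=L_sx+w,\qquad w\sim N(0,B-L_sAL_s')\text{ independent of }x\sim\mu.$$
Note that $E|w|^2=V(s)$.

**Theorem 2.** *Let $s\le s_{\max}$.*

*(a) The rule $L_s$ is the unique minimax rule, both over $\Pi_s$ and over $\mathcal C(s)$. The minimax risk is $V(s)$. Uniqueness is up to $\mu$-null sets.*

*(b) For $s\ge0$, put $\Gamma(s)=\|L_s-(s/q)M'\|_A^2$. The best multiple of SA has worst-case risk*
$$\operatorname{tr}B-s^2/q=V(s)+\Gamma(s),\tag{4}$$
*and $\Gamma(s)=0$ if and only if $s\le s^*$.*

*(c) If $A=B=I$ and $s\ge0$, then $L_s$ is computed by Algorithm 1.*

*(d) Over the deterministic linear shifts in $\Pi_s$, the minimax risk lies between $V(s)-4$ and $V(s)$.*

> **Algorithm 1: Clipped subspace alignment**
>
> **Data:** bases $X_S,X_T$ and level $s$. **Result:** the map $L_s$.
> 1. Compute the singular value decomposition $X_S'X_T=U\operatorname{diag}(\cos\theta_i)W'$.
> 2. Find $\lambda\ge0$ with $\sum_i\cos\theta_i\min(1,\lambda\cos\theta_i)=s$.
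> 3. Return $W\operatorname{diag}(\min(1,\lambda\cos\theta_i))\,U'$.

*Proof.* (a) Let $\pi\in\mathcal C(s)$. Adding independent centred noises to $x$ and $y$ preserves the mean similarity and cannot decrease the risk of a linear rule. We may thus assume that the second moments equal $A$ and $B$. Then $L=E[yx']A^{-1}$ is feasible in (3), because $B-LAL'$ is the second moment of $y-Lx$. The projection inequality gives
$$\mathrm{err}(L_s,\pi)=\operatorname{tr}B-2\langle L_s,L\rangle_A+\|L_s\|_A^2\le V(s).$$
On the other hand, $\mathrm{err}(f,\pi_s)=V(s)+E|f(x)-L_sx|^2$ for every $f$.

(b) Shrinking $L$ preserves the first constraint in (3), so $\langle L_s,M'\rangle_A=s$. Hence $\pi_s$ has mean similarity $s$, and (2) gives the left side of (4). The equality is Pythagoras' theorem. The matrix $(s/q)M'$ has least norm under the second constraint alone. It satisfies the first exactly when $s\le s^*$.

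(c) Deleting the off-diagonal entries of $W'LU$ preserves feasibility and does not increase the norm. It remains to minimize $\sum z_i^2$ over $z\in[-1,1]^d$ subject to $\sum z_i\cos\theta_i\ge s$. The stated values meet this constraint with equality and minimize each term $z_i^2-2\lambda z_i\cos\theta_i$ of the Lagrangian.

(d) Take a singular value decomposition $B^{-1/2}L_sA^{1/2}=U_1\operatorname{diag}(z)U_2'$, and put
$$L(\zeta)=B^{1/2}U_1\operatorname{diag}(\zeta)U_2'A^{-1/2}.$$
The point $z$ is the mean of a random vertex of the polytope $\{\zeta\in[-1,1]^d:\langle L(\zeta),M'\rangle_A\ge s\}$. Each vertex has at most one coordinate outside $\{\pm1\}$. Round it to $\pm1$ in a direction that preserves the constraint.

We obtain a random sign vector $\zeta$ with $\sum_i|E\zeta_i-z_i|\le2$. Each shift $y=L(\zeta)x$ belongs to $\Pi_s$. Averaged over $\zeta$, the risk of any rule is at least
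$$\operatorname{tr}B-\|L(E\zeta)\|_A^2=\operatorname{tr}B-\sum_i(U_1'BU_1)_{ii}(E\zeta_i)^2\ge V(s)-4.$$
The upper bound follows from (a). ∎

If $M$ is invertible, $L_{s_{\max}}$ is the linear OT map for the cost in (1). For $0<s\le s^*$, the eigenvalues affect $L_s$ only through a scalar. In this range, every non-scalar variance correction of SA has a worst-case risk strictly above $V(s)$.

### 3.3 Populations matched by optimal transport

We now give the algorithm the assumption on which OT methods rest. A *population* consists of two clouds and a permutation:

- The points $x_1,\dots,x_N$ are i.i.d. from $\mu$, and $y_1,\dots,y_N$ are i.i.d. from $\nu$.
- The dependence between the two clouds is arbitrary.
- The true partner of $x_i$ is $y_{\tau(i)}$, where $\tau$ minimizes the total squared displacement. Equivalently, it maximizes $\hat s=\frac1N\sum_i\mathrm{Sim}(x_i,y_{\tau(i)})$.

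An algorithm sees the whole source cloud and $y_1,\dots,y_n$. Its risk is $E\frac1N\sum_i|\hat f(x_i)-y_{\tau(i)}|^2$. Let $\mathcal R_{N,n}(s)$ be the minimax risk over populations with $E\hat s\ge s$. Taking $s=-d$ removes this constraint.

#### 3.3.1 Two matching lemmas

For $R\ge0$, define
$$\sigma(R)=\max\Big\{\sum_ik_iz_i:\ z\in[0,1)^d,\ -\tfrac12\sum_i\log(1-z_i^2)\le R\Big\}.\tag{5}$$
This function is increasing and concave, with $\sigma(0)=0$. The Cauchy–Schwarz inequality and subadditivity give
$$\sigma(R)\le\|K\|_F\sqrt{2R}\le\sqrt{2dR},\qquad\sigma(R+u)\le\sigma(R)+\sqrt{2du}.\tag{6}$$

For $\beta>0$, let $z_i\in[0,1)$ solve $z_i/(1-z_i^2)=\beta k_i$. Put $\sigma_\beta=\sum k_iz_i$ and $R_\beta=-\frac12\sum\log(1-z_i^2)$. This $z$ maximizes the Lagrangian of (5), so
$$\sigma(R)\le\sigma_\beta+(R-R_\beta)/\beta,\qquad\sigma(R_\beta)=\sigma_\beta.\tag{7}$$
The value $R_\beta$ increases continuously from $0$ to $\infty$. We have $\sigma_\beta\le\beta d$, and (7) at $R=0$ gives $R_\beta\le\beta^2d$.

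The singular value decomposition of $K$ provides standard Gaussian coordinates $g$ for $x$ and $h$ for $y$, in which $\mathrm{Sim}=\sum k_ig_ih_i$. Define
$$a(x)=\tfrac12\sum k_iz_ig_i^2,\qquad b(y)=\tfrac12\sum k_iz_ih_i^2,\qquad r(x,y)=\mathrm{Sim}(x,y)-a(x)-b(y).$$
Let $\pi^\beta$ be the Gaussian coupling in which the pairs $(g_i,h_i)$ are independent, with correlations $z_i$. Its density with respect to $\mu\otimes\nu$ is
$$p=\exp(R_\beta+\beta r).\tag{8}$$

Under any jointly Gaussian coupling of $\mu$ and $\nu$, we have $Er=E\,\mathrm{Sim}-\sigma_\beta$. Moreover, $r-Er$ is a combination of $2d$ independent centred $\chi_1^2$ variables with coefficients in $[-2,2]$. Bernstein's inequality gives
$$P(|r-Er|>u)\le2\exp(-c\min(u^2/d,u)).\tag{9}$$
We fix $\Delta=C_0\sqrt{d\log d}$, with an absolute constant $C_0\ge5$ such that both $P(|r-Er|>\Delta)$ and $E(|r-Er|-\Delta)_+$ are at most $d^{-10}$. We write $r_{ij}=r(x_i,y_j)$.

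We use the following relative deviation bound.

**Theorem 3** ([17, Theorem 5.1], with Sauer's lemma). *Let $P_N$ be the empirical measure of $N$ i.i.d. points from $P$. Consider a class of sets of VC dimension at most $\kappa$, and let $\gamma\ge(\kappa\log(2N+1)+\log(4/\eta))/N$. With probability at least $1-2\eta$, every set $F$ in the class satisfies*
$$P(F)-P_N(F)\le2\sqrt{\gamma P(F)},\qquad P_N(F)-P(F)\le2\sqrt{\gamma P_N(F)}.$$

It implies that the clouds can be matched well, whatever their dependence.

**Lemma 1.** *For $N\ge d$, every population satisfies $E\hat s\ge\sigma(\log N)-C\Delta$.*

*Proof.* Put $R=\log N$, $\eta=d^{-2}$, $\gamma=8dR/N$ and $H=\eta^2/\gamma$. Let $u=R-\log H=\log(8d^5R)$. By concavity, (6) and $R\ge\log d$,
$$\sigma(R)-\sigma((\log H)_+)\le u\,\sigma(R)/R\le u\sqrt{2d/R}\le C\Delta.$$
Averaging over all permutations gives $E\hat s\ge-d/N\ge-1$. We may therefore assume $H>1$.

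Choose $\beta$ with $R_\beta+\beta\Delta=\log H$. By (7), $\sigma(\log H)\le\sigma_\beta+\Delta$, so it suffices to prove $E\hat s\ge\sigma_\beta-C\Delta$. If $\beta\Delta<2\log d$, then $\sigma_\beta\le\beta d\le\Delta$ and we are done. We thus assume $e^{-\beta\Delta}\le\eta$.

Set $H_0=e^{R_\beta-2\beta\Delta}$ and
$$\omega(x,y)=\int_{H_0}^H\mathbf 1\{p(x,y)>t\}\,dt.$$
Then $0\le\omega\le p$, and $\omega>0$ implies $r>-2\Delta$. Where $|r|\le\Delta$, we have $\omega\ge(1-\eta)p$. Since $r$ is centred under $\pi^\beta$, it follows that $\iint\omega\,d\mu\,d\nu\ge1-2\eta$.

The sets $\{y:p(x,y)>t\}$ are half-spaces in the variables $(y,b(y))$, so their VC dimension is at most $d+2$. Apply Theorem 3, use $2\sqrt{\gamma v}\le\eta v+\gamma/\eta$, and integrate over $t$. Since $H\gamma/\eta=\eta$, we get, simultaneously for all $x$,
$$(1-\eta)\int\omega(x,\cdot)\,d\nu-\eta\ \le\ \frac1N\sum_j\omega(x,y_j)\ \le\ \frac{1+\eta}{1-\eta}.$$
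The same holds with the domains exchanged. Each statement concerns only one cloud, so both hold on an event of probability at least $1-4\eta$.

On this event put $P_{ij}=\frac{1-\eta}{1+\eta}\,\omega(x_i,y_j)/N$, and otherwise put $P_{ij}=0$. All row and column sums are at most one. The lower bound in the last display gives $E\frac1N\sum_{ij}P_{ij}\ge1-C\eta$.

Increase the entries to obtain a doubly stochastic matrix $(Q_{ij})$. The added row and column sums lie in $[0,1]$, and their averages have expectation at most $C\eta$. Since $r\ge-|g|^2-|h|^2$ and $E|g|^4=E|h|^4\le(d+1)^2$, the Cauchy–Schwarz inequality yields
$$E\frac1N\sum_{ij}(Q_{ij}-P_{ij})r_{ij}\ge-Cd\sqrt\eta=-C.$$
By Birkhoff's theorem, the best permutation does at least as well as $Q$. Hence
$$E\hat s\ge Ea+Eb+E\frac1N\sum_{ij}Q_{ij}r_{ij}\ge\sigma_\beta-2\Delta-C.\qquad∎$$

In the other direction, every Gaussian shift above this level nearly coincides with the optimal matching of a sample drawn from it.

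**Lemma 2.** *Let $(x_i,y_i)$, $i\le N$, be i.i.d. from a jointly Gaussian coupling with $E\,\mathrm{Sim}\ge\sigma(\log N)+3\Delta$. For an optimal permutation $\tau$, the set $F=\{i:\tau(i)\ne i\}$ satisfies $E|F|\le2d^{-9}N$. Moreover,*
$$E\frac1N\sum_i|y_i-y_{\tau(i)}|^2\le Cd^{-3}.$$

*Proof.* Choose $\beta$ with $R_\beta=\log N+10\log d$. Then $\beta\ge d^{-1/2}$, and (6) gives $Er_{ii}\ge2\Delta$. Thus $E(\Delta-r_{ii})_+\le d^{-10}$. For $i\ne j$, the points $x_i$ and $y_j$ are independent, so (8) gives
$$E(r_{ij})_+\le Ee^{\beta r_{ij}}/\beta=e^{-R_\beta}/\beta\le d^{-9}/N.$$
Since $\tau$ permutes $F$, the terms $a$ and $b$ cancel, and optimality gives $\sum_{i\in F}r_{ii}\le\sum_{i\in F}r_{i\tau(i)}$. Therefore
$$\Delta|F|\le\sum_{i\ne j}(r_{ij})_++\sum_i(\Delta-r_{ii})_+ .$$
Taking expectations proves the first claim. The second follows from $\sum_i|y_i-y_{\tau(i)}|^2\le4\sum_{i\in F}|y_i|^2$ and the Cauchy–Schwarz inequality. ∎

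#### 3.3.2 The minimax risk

We can now show that the OT assumption amounts to the constraint $E\,\mathrm{Sim}\ge\sigma(\log N)$.

**Theorem 4.** *Let $N\ge d$, $n\le N$ and $s\le s_{\max}$. Put $\bar s=\max(s,\sigma(\log N))$. Then*
$$\Big(1-\frac nN\Big)V(\bar s+3\Delta)-C\ \le\ \mathcal R_{N,n}(s)\ \le\ V(\bar s-C\Delta).$$
*Suppose in addition that $n\le N/d$ and $\bar s\le s_{\max}-\epsilon d$. Then, up to errors $O_\epsilon(\sqrt{d\log d})$, the minimax risk is $V(\bar s)$ and the best multiple of SA has worst-case risk $V(\bar s)+\Gamma(\bar s)$.*

*Proof.* For a uniform index $i$, the pair $(x_i,y_{\tau(i)})$ has marginals $\mu$ and $\nu$. By Lemma 1 and the constraint, its mean similarity is at least $\bar s-C\Delta$. Theorem 2(a) gives the upper bound, with the rule $L_{\bar s-C\Delta}$.

For the lower bound, put $t=\bar s+3\Delta$. We may assume $t\le s_{\max}$. Draw the pairs $(x_i,y_i)$ independently from $\pi_t$, and let $\tau$ be an optimal permutation. This is a population with $E\hat s\ge t\ge s$. For $i>n$, the noise $y_i-L_tx_i$ is independent of everything the algorithm sees. Hence
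$$E\frac1N\sum_i|\hat f(x_i)-y_i|^2\ge\ell:=(1-n/N)V(t).$$
By Lemma 2 and the triangle inequality, the risk is at least $(\sqrt\ell-Cd^{-3/2})_+^2$. This is at least $\ell-C$, because $\ell\le d$.

For the last assertions, we may assume $3\Delta\le\epsilon d/2$, since all the quantities compared lie in $[0,d]$. The Lipschitz bound on $V$ then gives the minimax risk.

To treat SA, note that $(\epsilon d)^2\le s_{\max}^2\le q\operatorname{tr}B$, so $q\ge\epsilon^2d$. By (2) and Lemma 1, the rule $(\bar s/q)M'$ has risk at most $\operatorname{tr}B-\bar s^2/q+O_\epsilon(\Delta)$. Under $\pi_t$, every multiple of SA has risk at least $\operatorname{tr}B-t^2/q$. Passing to the population above costs at most $C$, as before. Equation (4) completes the proof. ∎

Define $R^*$ by $\sigma(R^*)=s^*$, with $R^*=\infty$ if $s^*=s_{\max}$. By Theorem 2(b), the leading-order excess risk $\Gamma(\bar s)$ of SA vanishes if and only if
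$$s\le s^*\qquad\text{and}\qquad\log N\le R^*.$$
Inequality (6) gives $R^*\ge(s^*)^2/(2\|K\|_F^2)$. For $A=B=I$, this is the bound stated in the introduction.

### 3.4 Transport maps between continuous domains

We next consider ordinary i.i.d. sampling. A shift with $My=\nabla\varphi(x)$ for a convex $\varphi$ is an OT map for the cost in (1). We strengthen the algorithm by giving it $n\ge1$ *paired* examples $(x,y)$, and we measure its risk on a fresh pair.

Both classes below are contained in $\mathcal C(s)$. The rule $L_s$ therefore has risk at most $V(s)$ on them without using any example, and only the lower bounds need proof.

Throughout this section, $A,B,M'M\succeq\epsilon I$ and $d$ is sufficiently large. Constants, including the required size of $d$, may depend on $\epsilon$, and in Theorem 6 also on $\delta$.

#### 3.4.1 Smooth maps

**Theorem 5.** *Let $\sigma(\log n)+\epsilon d\le s\le s_{\max}-\epsilon d$, and put $\alpha=\epsilon/200$. Consider the laws in $\mathcal C(s)$ for which $x$ has a smooth compactly supported density and*
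$$My=\nabla\varphi(x),\qquad\varphi\in C^\infty,\qquad\alpha I\preceq\nabla^2\varphi\preceq(2/\alpha)I.$$
*Their minimax risk lies between $V(s)-C\sqrt d$ and $V(s)$.*

*Proof. Step 1: a random cloud.* Taking equal $z_i$ in (5) gives $\sigma(R)\ge s_{\max}(1-e^{-2R/d})$. The hypothesis therefore implies $\log n\le Cd$.

Put $t=s+2\sqrt d$ and $N=\lceil ne^{\epsilon^2d/16}\rceil$. Choose $\beta$ with $R_\beta=\log n+\epsilon^2d/8$. Draw $N$ independent pairs $(x_i,y_i)$ from $\pi_t$, with $y_i=L_tx_i+w_i$. By (6), $Er_{ii}\ge\epsilon d/2$.

Let $G$ be the set of indices $i$ such that
$$|x_i|,|y_i|\le2\sqrt d,\qquad r_{ii}\ge\epsilon d/4,\qquad r_{ij}\le0\ \text{ for all }j\ne i.$$
By (8) and Markov's inequality, the last condition fails with probability at most $Ne^{-R_\beta}$. Together with (9) and Gaussian norm bounds, this gives $P(i\notin G)\le e^{-cd}$.

Let $\mathcal E$ be the event that $|G|\ge(1-e^{-cd})N$ and that the empirical second moments of $(x_i,y_i,w_i)$ over $G$ are within $e^{-cd}$ of their values under $\pi_t$. For a small enough $c$, it has probability at least $1-e^{-cd}$. This follows from Chebyshev's inequality for the full sample, and from the Markov and Cauchy–Schwarz inequalities for the deleted indices.

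*Step 2: a smooth map through the cloud.* Fix a cloud in $\mathcal E$. For $j\in G$ put $u_j=My_j-\alpha x_j$, so that $|u_j|\le4\sqrt d$. Define
$$\psi_0(x)=\max_{j\in G}\,[u_j'x-b(y_j)].$$
If $i\in G$ and $|x-x_i|\le5\alpha\sqrt d$, the $j$th term is within $24\alpha d$ of $r_{ij}+a(x_i)$. Since $48\alpha<\epsilon/4$, only $j=i$ attains the maximum there.

The Moreau envelope $\psi_1(x)=\min_v[\psi_0(v)+|x-v|^2/(2\alpha)]$ is convex and has a $(1/\alpha)$-Lipschitz gradient. This gradient equals $u_i$ whenever $u_i\in\partial\psi_0(x-\alpha u_i)$, and hence for $|x-x_i|<\alpha\sqrt d$.

Let $\rho$ be a smooth radial density on the unit ball, and put $\varphi=\psi_1*\rho+\alpha|x|^2/2$. This function has the required Hessian bounds. Once $\alpha\sqrt d>2$,
$$\nabla\varphi(x_i+\xi)=My_i+\alpha\xi\qquad(i\in G,\ |\xi|\le1).$$
Take $i$ uniform in $G$ and an independent $\xi\sim\rho$, and consider the law of
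$$x=x_i+\xi,\qquad y=y_i+\alpha M^{-1}\xi .$$
Since $E\xi\xi'\preceq I/d$, its second moments are at most $(1+d^{-1/2})A$ and $(1+d^{-1/2})B$. Its mean similarity is at least $t-1\ge(1+d^{-1/2})s$.

Dividing both variables by $(1+d^{-1/2})^{1/2}$ preserves the Hessian bounds and produces a law in our class. This scaling divides risks by $1+d^{-1/2}$, and $V(t)\ge V(s)-C\sqrt d$. It remains to show that every algorithm has risk at least $V(t)-C$ on one of the unscaled laws.

*Step 3: the examples do not help.* Condition on all the $x_i$, on the training and test perturbations $\xi$, and on the randomness of the algorithm. For a list $J$ of $n$ indices, let $f_J$ be the output on the corresponding examples. Its error at test index $i$ is $e_i-w_i$, where
$$e_i=f_J(x_i+\xi)-\alpha M^{-1}\xi-L_tx_i .$$
The set $G$ depends on the noises, so we take a union bound. For each list $J$ and each set $F$ of at most $e^{-cd}N$ indices, put
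$$Z_{J,F}=\sum_{i\notin J\cup F}\big(|w_i|^2-|e_i-w_i|^2\big).$$
For fixed $J$ and $F$, the noises in this sum are independent of the $e_i$ and have covariance at most $I$. Thus $Ee^{Z_{J,F}/2}\le1$. By Jensen's inequality, $Z=(\max_{J,F}Z_{J,F})_+$ satisfies
$$EZ\le2\log\big(1+N^n(N+1)^{e^{-cd}N}\big)\le N.$$
Here we used $\log N\le Cd$ and $n/N\le e^{-cd}$.

On $\mathcal E$, take $J$ to be the actual training list and $F$ the complement of $G$. Since $\|L_t\|\le\epsilon^{-1/2}$, we have $|w_i|^2\le Cd$ on $G$. Consequently
$$\frac1{|G|}\sum_{i\in G}|e_i-w_i|^2\ \ge\ \frac1{|G|}\Big(\sum_{i\in G\setminus J}|w_i|^2-Z\Big)\ \ge\ V(t)-1-\frac{2Z}N .$$
Integrating over $\mathcal E$ shows that some cloud in $\mathcal E$ gives risk at least $V(t)-4$. ∎

#### 3.4.2 A known Gaussian source

The source constructed above has many separated components. In the regime of SA, a Gaussian source suffices if the map is allowed to be non-smooth.

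**Theorem 6.** *Let $\epsilon d\le s\le s^*-\epsilon d$ and $0<\delta\le\epsilon^2/2$. Consider the laws in $\mathcal C(s)$ for which $x\sim N(0,A)$ and $My=\nabla\varphi(x)$ almost surely, with $\varphi$ convex. There is $c_1>0$ such that, for $n\le e^{c_1d}$, their minimax risk is at least $V(s)-4\delta d$. The rule $(s/q)M'$ has risk at most $V(s)$.*

*Proof. Step 1: a random quantizer.* Put $\lambda=(s+1)/q$, $v=\lambda M'x$ and $\Sigma=B-\lambda^2M'AM$. Since $\lambda\ge\epsilon$ and $(s+1)/s^*\le1-\epsilon/2$,
$$\operatorname{Cov}(v)\succeq\epsilon^4I,\qquad\delta I\preceq\Sigma\preceq I,\qquad\operatorname{tr}\Sigma=V(s+1)\ge V(s)-C.$$

For $m\ge1$, let $P_m$ project onto the eigenvectors of $\Sigma$ with eigenvalues in $[(m+1)\delta,(m+2)\delta)$. Keep only those $m$ for which $d_m=\operatorname{rank}P_m\ge\delta^2d$. Then $\Sigma_0=\sum_mm\delta P_m$ satisfies
$$\Sigma_0\preceq\Sigma-\delta I,\qquad\operatorname{tr}\Sigma_0\ge\operatorname{tr}\Sigma-3\delta d.$$

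In the range of each retained $P_m$, draw an independent homogeneous Poisson process. Choose its intensity so that a ball of radius $\varrho_m=\sqrt{m\delta d_m}$ contains one point on average. Define $y=v+w(v)$ by moving each $P_mv$ to its nearest Poisson point and leaving the remaining coordinates fixed.

This is the nearest-point map onto a closed set $\mathcal P$. It is almost everywhere the gradient of the convex function $\phi(v)=\sup_{u\in\mathcal P}(u'v-|u|^2/2)$. Hence $My=\nabla\varphi(x)$ with $\varphi(x)=\phi(\lambda M'x)/\lambda$.

For fixed $v$, the law of $w(v)$ does not depend on $v$. Its blocks are independent and isotropic, with lengths distributed as $\varrho_mT^{1/d_m}$ for a standard exponential $T$. It is therefore centred, with
$$\operatorname{Cov}(w)\preceq\Sigma_0,\qquad E|w|^2\ge\operatorname{tr}\Sigma_0-C,\qquad E|w|^8\le Cd^4.$$

*Step 2: decoupling.* Let $v_0$ come from the test point and $v_1,\dots,v_n$ from the examples. Put $\eta=\epsilon^4/16$, and let $D_{m,i}$ be the ball of radius $(1+\eta)\varrho_m$ around $P_mv_i$.

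By the lower tail of the $\chi^2$ law, $|P_m(v_0-v_i)|\ge\epsilon^2\varrho_m$ for all $m$ and all $i\ge1$, except with probability $Cne^{-cd}$. Each intersection $D_{m,0}\cap D_{m,i}$ then lies in a ball of radius $(1-\eta)\varrho_m$.

Resample the processes inside $\bigcup_{i\ge1}D_{m,i}$, and let $\tilde w_0$ be the resulting displacement of $v_0$. For $i\ge1$, let $\tilde w_i=w(v_i)$ if every $D_{m,i}$ contains an original point, and let $\tilde w_i=0$ otherwise. Then $\tilde w_0$ has the law of $w$ and is independent of $(v_0,\dots,v_n,\tilde w_1,\dots,\tilde w_n)$.

We have $\tilde w_i=w(v_i)$ for all $i\ge0$, unless some ball was originally empty or some intersection contains an old or a new point. Each ball is empty with probability $\exp(-(1+\eta)^{d_m})$. When the centres are separated as above, each intersection contains such a point with probability at most $2(1-\eta)^{d_m}$. The decoupling thus fails with probability at most $Cne^{-cd}$.

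*Step 3: admissibility and risk.* Averaged over the processes, $Eyy'\preceq B-\delta I$ and $E\,\mathrm{Sim}=s+1$. Given the processes, each second moment of $(x,y)$ is the integral of a monomial. Its variance is the covariance of that monomial at two independent source points. By Step 2 with $n=1$ and the Cauchy–Schwarz inequality, this covariance is at most $e^{-cd}$. Chebyshev's inequality shows that the law belongs to $\mathcal C(s)$ with probability at least $1-e^{-cd}$.

Run the algorithm on the examples $(x_i,v_i+\tilde w_i)$. Let $e$ be the projection of $\hat f(x_0)-v_0$ onto the ball of radius $2\sqrt d$. By independence, $E|e-\tilde w_0|^2\ge E|w|^2$.

When the decoupling succeeds, $|\tilde w_0|\le2\sqrt d$, so the actual loss is at least $|e-\tilde w_0|^2$. Discarding the event on which decoupling or admissibility fails costs at most $Cd\sqrt{ne^{-cd}}$, which is at most one for small $c_1$. Some admissible law therefore has risk at least $V(s)-3\delta d-C\ge V(s)-4\delta d$. ∎

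### 3.5 Mutual information and the threshold

For any coupling of $\mu$ and $\nu$, non-negativity of its relative entropy to $\pi^\beta$ gives
$$MI(x;y)\ge R_\beta+\beta(E\,\mathrm{Sim}-\sigma_\beta).$$
So $\sigma(R)$ is the largest mean similarity attainable with mutual information at most $R$. The threshold $R^*$ is the least information needed to reach similarity $s^*$.

The entropic coupling $\pi^\beta$ thus fixes the level $\sigma(\log N)$ in Theorem 4. Its conditional mean, however, is generally not the minimax rule. For $A=B=I$, that conditional mean has singular values $z_i<1$, and $z_i/\cos\theta_i=\beta(1-z_i^2)$. These values have the form $\min(1,\lambda\cos\theta_i)$ only if all nonzero cosines are equal.

## 4 An exact comparison

Let $A=B=I$ and let $d$ be even. In principal coordinates, take $M=\operatorname{diag}(I_{d/2},\frac17I_{d/2})$ and $s=3d/7$. Then $q=s^*=25d/49$, so SA is minimax after scaling. The linear OT map is the identity in these coordinates, and it coincides with orthogonal Procrustes alignment.

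| Rule | Worst-case risk over $\Pi_s$ |
|---|---|
| Linear OT | $2d$ |
| Linear OT, best scaling | $d$ |
| Predicting zero | $d$ |
| SA as in [1] | $32d/49\approx0.653\,d$ |
| SA scaled by $21/25$ (minimax) | $0.64\,d$ |

*Table 1: Exact worst-case risks.*

The SA entries follow from (2). For the OT entries, the similarity constraint forces $Ex'y\ge0$, and the reflection $y=\operatorname{diag}(I_{d/2},-I_{d/2})x$ attains equality.

The table remains valid up to $o(d)$ for populations matched by OT, provided $d\le N\le e^{0.17d}$. Indeed, $s^2/(2\|K\|_F^2)=0.18d$, so (6) gives $\sigma(\log N)+3\Delta\le s$ for large $d$. Lemma 2 then applies both to $\pi_s$ and to the reflection. In the worst case, the OT map between the two Gaussian laws is thus no better than predicting zero, even though the true correspondence is an optimal matching.

## 5 Discussion and Conclusion

We have shown that the contraction performed by subspace alignment is, up to a scalar, the exact minimax response to a large unknown shift. For smaller shifts the solution is the convex program (3), which clips the scaled cosines at one when the eigenvalues are equal.

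A shift that is both linear and optimal can be recovered at a parametric rate [5]. Our results show that the two assumptions are needed together. Linearity alone leaves the minimax risk unchanged to leading order. Optimality alone does the same until the data are exponentially large.

The analysis has limits. It treats the subspaces and covariances as known, and it measures squared error rather than classification accuracy. Theorems 4–6 are informative when $d$ is large. The threshold $R^*$ is proved sharp for Gaussian populations. Under i.i.d. sampling, we prove optimality throughout an exponential range of sample sizes, but we do not determine where that range ends.

## References

[1] B. Fernando, A. Habrard, M. Sebban, T. Tuytelaars. Subspace alignment for domain adaptation. arXiv:1409.5241, 2014.

[2] B. Sun, K. Saenko. Subspace distribution alignment for unsupervised domain adaptation. BMVC, 2015.

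[3] B. Sun, J. Feng, K. Saenko. Return of frustratingly easy domain adaptation. AAAI, 2016.

[4] N. Courty, R. Flamary, D. Tuia, A. Rakotomamonjy. Optimal transport for domain adaptation. IEEE TPAMI, 2017.

[5] R. Flamary, K. Lounici, A. Ferrari. Concentration bounds for linear Monge mapping estimation and optimal transport domain adaptation. arXiv:1905.10155, 2019.

[6] J.-C. Hütter, P. Rigollet. Minimax estimation of smooth optimal transport maps. Annals of Statistics, 2021.

[7] N. Gozlan, N. Juillet. On a mixture of Brenier and Strassen theorems. arXiv:1808.02681, 2018.

[8] A. Alfonsi, B. Jourdain. Wasserstein projections in the convex order: regularity and characterization in the quadratic Gaussian case. arXiv:2506.23981, 2025.

[9] F. Farnia, D. Tse. A minimax approach to supervised learning. NeurIPS, 2016.

[10] Y. Bai, X. Wu, A. Özgür. Information constrained optimal transport: from Talagrand, to Marton, to Cover. arXiv:2008.10249, 2020.

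[11] N. Saldi, T. Linder, S. Yüksel. Randomized quantization and source coding with constrained output distribution. IEEE Trans. Information Theory, 2015.

[12] N. Merhav, G. Kaplan, A. Lapidoth, S. Shamai. On information rates for mismatched decoders. IEEE Trans. Information Theory, 1994.

[13] O. E. Dai, D. Cullina, N. Kiyavash. Achievability of nearly-exact alignment for correlated Gaussian databases. ISIT, 2020.

[14] D. Kunisky, J. Niles-Weed. Strong recovery of geometric planted matchings. arXiv:2107.05567, 2021.

[15] P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. IEEE Trans. Information Theory, 1982.

[16] V. Strassen. The existence of probability measures with given marginals. Annals of Mathematical Statistics, 1965.

[17] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 2005.
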